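# THE NUMBER OF LINEAR FEATURES NEEDED FOR MINIMAX DISCRIMINATION OF TWO POPULATIONS WHEN THE PRIOR IS NOT FIXED

Claude

*Autonomous unpublished manuscript*

**1.** Let two populations in $R^p$ be known only through their mean vectors $\mu_i$ and positive definite covariance matrices $\Sigma_i$ $(i=1,2)$, and let $\mathcal F$ be the set of all pairs of distributions $F=(F_1,F_2)$ with these moments. The prior probabilities are written $w$ and $1-w$, and $\pi$ denotes the circle constant. A randomized rule $\phi=(\phi_1,\phi_2)$, which assigns $x$ to population $i$ with probability $\phi_i(x)$, has the error probability

$$r_w(\phi,F)=w\int\phi_2\,dF_1+(1-w)\int\phi_1\,dF_2 .$$

Isii and Taga [1], extending Chernoff [2], determined the minimax value of $r_w$ and attained it by a rule which uses a single linear feature $b'x$. Their vector $b$ depends on $w$. We ask how far this reduction of dimension can be kept when the features must be chosen before the prior is given.

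For a subspace $V$ of $R^p$, let $\Phi_V$ be the set of rules which depend on $x$ only through the values $b'x$, $b\in V$. Put

$$R_V(w)=\inf_{\phi\in\Phi_V}\sup_{F\in\mathcal F}r_w(\phi,F),\qquad R(w)=R_{R^p}(w).$$

For an interval $I\subset(0,1)$ of priors, define

$$D(V,I)=\sup_{w\in I}\{R_V(w)-R(w)\},\qquad 
\Delta_d(I)=\sup_{p,\ \mu_i,\ \Sigma_i}\ \inf_{\dim V\le d}D(V,I).\tag{1.1}$$

Thus the $d$ features may depend on the moments and on $I$, and the rule applied to them may also depend on $w$. If $I$ is a single point, [1] gives $\Delta_1(I)=0$.

In this paper we determine $\Delta_d(I)$ up to constant factors, for $I=(0,1)$ and for intervals bounded away from $0$ and $1$. No fixed number of features is free of loss once $I$ has positive length. As $\varepsilon\to0$, the number needed to guarantee a loss of at most $\varepsilon$ is asymptotic to $(\log\varepsilon)^2/(2\pi^2)$, however short the fixed interval may be.

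**2.** Put $\delta=\mu_1-\mu_2$ and, for $\lambda>0$,

$$S(\lambda)=\lambda\Sigma_1+\Sigma_2,\qquad b(\lambda)=S(\lambda)^{-1}\delta,\qquad \ell_w(\lambda)=w+(1-w)\lambda,$$

$$h_V(\lambda)=\max_{b\in V}\{2b'\delta-b'S(\lambda)b\},\qquad K_V(\lambda)=1+\lambda+\lambda h_V(\lambda).$$

The subscript $V$ is omitted when $V=R^p$. The minimax theorem of [1] will be used in the following form.

**Lemma 1** *For every subspace $V$ and $0<w<1$,*

$$R_V(w)=\inf_{\lambda>0}\frac{\ell_w(\lambda)}{K_V(\lambda)}.\tag{2.1}$$

The first theorem treats an entirely unknown prior.

**Theorem 1** *There are absolute constants $c,C>0$ such that, for every $d\ge1$,*

$$c\,e^{-\pi\sqrt{2d}}\le\Delta_d((0,1))\le C\,e^{-\pi\sqrt{2d}}.\tag{2.2}$$

(i) *The upper bound is achieved by the span of at most $d$ vectors $b(\lambda)$, where the values of $\lambda$ depend on $d$ alone.*

(ii) *The lower bound holds for every $V$ of dimension at most $d$ in the following example, when $p$ is sufficiently large in terms of $d$. All variances equal $1$. Neighbouring coordinates have correlation $\frac12$ in the first population and $-\frac12$ in the second, and all other correlations vanish. The means differ by $2$ in coordinate $\lceil p/2\rceil$ and agree elsewhere.*

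Approximate knowledge of the prior changes the factor in front of the exponential, but leaves the exponent as it is.

**Theorem 2** *Let $0<\eta<\frac12$. There are constants $c_\eta,C_\eta>0$, depending only on $\eta$, such that for every closed interval $I\subset[\eta,1-\eta]$ of length $\rho>0$ and every $d\ge1$,*

$$c_\eta\frac{\rho}{\sqrt d}\,e^{-\pi\sqrt{2d}}\le\Delta_d(I)\le C_\eta\frac{\rho}{\sqrt d}\,e^{-\pi\sqrt{2d}}.\tag{2.3}$$

(i) *The upper bound is achieved by the span of at most $d$ vectors $b(\lambda)$, where the values of $\lambda$ may depend on the moments and on $I$.*

(ii) *The lower bound holds in an explicit example with diagonal covariance matrices, depending on $d$ and $I$.*

Consequently the least $d$ with $\Delta_d(I)\le\varepsilon$ is, as $\varepsilon\to0$,

$$\frac1{2\pi^2}\Big(\log\frac1\varepsilon+O(1)\Big)^2\qquad\text{and}\qquad\frac1{2\pi^2}\Big(\log\frac\rho\varepsilon-\log\log\frac\rho\varepsilon+O_\eta(1)\Big)^2$$

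in the two cases respectively. No attempt is made to obtain good numerical values of the constants.

The vectors $b(\lambda)$ are the discriminant directions of Anderson and Bahadur [3], which also occur in the minimax probability machine [4]. Jiang, Cheng, Pan and Shen [5] obtain exact reductions of dimension for more general moment problems, with one fixed objective. In numerical analysis the spans of the $b(\lambda)$ are called reduced basis or rational Krylov spaces. The bounds for them in [6] and [7] have the form $\exp(-cd/\log\kappa)$, where $\kappa$ is a condition number, and so give no convergence uniform in the moments. The upper bounds above are uniform, and the lower bounds apply to all subspaces.

The order $e^{-\pi\sqrt{2d}}$ is that of best rational approximation of degree $d$ to $\sqrt x$ on $[0,1]$, found by Vyacheslavov [9] after Newman [8]. We borrow several tools from that subject. The upper estimate in Lemma 2 is a variant of an inequality of Ganelius [10] (see also [11]). Lemma 3 uses the Chebyshev–Markov rational functions, and Lemma 4 adapts the alternation argument of de la Vallée Poussin. Estimates like (5.2) are familiar from the approximation of Markov functions [12].

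**3.** The method is to regard $h_V$ as a rational function of degree at most $\dim V$ which approximates $h$ from below. This section contains the preparations; the upper bounds are proved in Section 4 and the lower bounds in Section 5. The letters $c,C$ denote positive absolute constants which may change from line to line. We assume $\delta\ne0$, since otherwise there is no loss.

*Proof of Lemma 1.* Put $\sigma_i=(b'\Sigma_ib)^{1/2}$, $u_1=wt-1$ and $u_2=(1-w)t-1$. The two cases of Theorem 1 of [1] together state that $1/R(w)$ is the least $t$ such that $u_1,u_2\ge0$ and

$$b'\delta\le\sqrt{u_1}\,\sigma_1+\sqrt{u_2}\,\sigma_2\qquad\text{for all }b.$$

We have

$$(\sqrt{u_1}\,\sigma_1+\sqrt{u_2}\,\sigma_2)^2=\inf_{\lambda>0}\Big(\frac{u_1}\lambda+u_2\Big)b'S(\lambda)b,\qquad h(\lambda)=\max_{b\ne0}\frac{(b'\delta)^2}{b'S(\lambda)b}.$$

The condition therefore reads $K(\lambda)\le t\,\ell_w(\lambda)$ for all $\lambda>0$. This inequality itself implies $u_1,u_2\ge0$, on letting $\lambda\to0$ and $\lambda\to\infty$. Hence (2.1) holds for $V=R^p$.

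For general $V\neq\{0\}$, let the columns of $A$ be a basis of $V$. Every distribution with moments $A'\mu_i$, $A'\Sigma_iA$ occurs as the law of $A'x$ in population $i$: take the linear regression of $x$ on $A'x$ and add an independent residual with the required covariance. So the formula just proved applies to $A'x$ and gives (2.1). For $V=\{0\}$ both sides equal $\min(w,1-w)$. ∎

Choose coordinates in which $\Sigma_1$ is the identity and $\Sigma_2=\mathrm{diag}(a_k)$, and let $\nu$ put mass $\delta_k^2$ at $a_k$. Then

$$h(\lambda)=\int\frac{d\nu(a)}{a+\lambda}.$$

In the same way $h_V$ is represented by a measure $\nu_V$ on $(0,\infty)$ with at most $\dim V$ atoms, and $0\le h_V\le h$. Thus $K_V$ is increasing and concave, and $K_V(\lambda)/\lambda$ is decreasing. The tangent to $K_V$ at $\lambda$ has intercept and slope

$$\alpha_V=1+\int\frac{\lambda^2\,d\nu_V}{(a+\lambda)^2}\le1+\lambda h(\lambda),\qquad 
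\beta_V=1+\int\frac{a\,d\nu_V}{(a+\lambda)^2}\le1+h(\lambda).\tag{3.1}$$

We shall also use

$$\lambda^2|K''(\lambda)|=2\int\frac{\lambda^2a\,d\nu}{(a+\lambda)^3}\le2\min(\alpha,\lambda\beta).\tag{3.2}$$

Put $\tau_V(\lambda)=\alpha_V/(\alpha_V+\beta_V)$. This function is strictly increasing unless $h_V=0$. The derivative of $\ell_w/K_V$ has the sign of $\tau_V(\lambda)-w$. Hence for $w=\tau_V(\lambda)$ the infimum in (2.1) is attained at $\lambda$ and equals $1/(\alpha_V+\beta_V)$.

Always $R\le R_V\le\min(w,1-w)$. If $w$ is outside the range of $\tau$, then $\ell_w/K$ is monotone, so $R(w)=\min(w,1-w)$ and there is no loss at $w$. Evaluating both quotients (2.1) at the same $\lambda$, we obtain

$$R_V(w)-R(w)\le\min(w,1-w)\,\frac{K(\lambda)-K_V(\lambda)}{K(\lambda)}\qquad\text{if }w=\tau(\lambda),\tag{3.3}$$

$$R_V(w)-R(w)\ge R_V(w)\,\frac{K(\lambda)-K_V(\lambda)}{K(\lambda)}\qquad\text{if }w=\tau_V(\lambda).\tag{3.4}$$

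Indeed, $R/R_V\ge K_V/K$ in the first case and $R/R_V\le K_V/K$ in the second.

Now let $\Lambda$ be a finite set of positive numbers, and let $U=U(\Lambda)$ be the span of the $b(s)$, $s\in\Lambda$. At points of $\Lambda$ the functions $K_U\le K$ agree, so their tangents agree and $\tau_U=\tau$ there. For $\lambda\notin\Lambda$,

$$h(\lambda)-h_U(\lambda)=\min\Big\{\int\frac{q(a)^2}{a+\lambda}\,d\nu(a):\ q\in Q(\Lambda),\ q(-\lambda)=1\Big\},\tag{3.5}$$

where $Q(\Lambda)$ is the real span of $1$ and the functions $1/(a+s)$, $s\in\Lambda$. To see this, note that the left side is the minimum of $(b-b(\lambda))'S(\lambda)(b-b(\lambda))$ over $b\in U$. Such a $b$ has coordinates $f(a_k)\delta_k$ with $f(a)=\sum_s c_s/(a+s)$, and $q=1-(a+\lambda)f$ runs through exactly the functions in (3.5).

The following points will serve for both the upper and the lower bounds. Let $L\ge1$ be an integer. For $m=0,\dots,L-1$, divide each of $[m,m+1]$ and $[-m-1,-m]$ into $\lceil(L-m)/(2\pi^2)\rceil$ equal cells. The total number $n$ of cells satisfies

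$$\frac{L^2}{2\pi^2}\le n\le\frac{L^2}{2\pi^2}+3L.\tag{3.6}$$

Let $\lambda_j$ be the exponentials of the midpoints and $y_i$ those of the endpoints, so that

$$e^{-L}=y_0<\lambda_1<y_1<\dots<\lambda_n<y_n=e^L.$$

Put

$$B(z)=\prod_{j=1}^n\frac{\sqrt{\lambda_j}-z}{\sqrt{\lambda_j}+z}.$$

**Lemma 2** *For $e^{-L}\le\lambda\le e^L$ and $i=0,\dots,n$,*

$$\min(\lambda,1/\lambda)\,B(\sqrt\lambda)^2\le Ce^{-L},\qquad \min(y_i,1/y_i)\,B(\sqrt{y_i})^2\ge ce^{-L}.$$

*Proof.* Let

$$k(x)=-\log\tanh\frac{|x|}4=2\sum_{m=1,3,5,\dots}\frac{e^{-m|x|/2}}m.$$

Then $\int_{-\infty}^\infty k=\pi^2$, $\int|x|k(x)\,dx<\infty$, and $0<k''(x)\le C/x^2$ for $x\ne0$. For $u=\log\lambda$ we have $-\log|B(\sqrt\lambda)|=\sum_jk(u-\log\lambda_j)$.

Let $\omega(v)$ be the reciprocal of the length of the cell containing $v$, and $0$ outside $[-L,L]$. It differs from $\max(L-|v|,0)/(2\pi^2)$ by at most $2$. Hence, for $|u|\le L$,

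$$\int k(u-v)\,\omega(v)\,dv=\frac{L-|u|}2+O(1).\tag{3.7}$$

The left side is the sum of the averages of $k(u-\cdot)$ over the cells. If $u$ is an endpoint of a cell, this function is convex inside every cell, so each average is at least the value at the midpoint. This proves the second inequality.

For arbitrary $u$, consider a cell of length $s\le1$ whose midpoint is at distance $x$ from $u$. The average exceeds the midpoint value by at most $C/(1+x^2/s^2)$. For $x\ge s$ this follows from Taylor's formula and the bound on $k''$. For $x<s$, the average is at most $-\log s+C$ and the midpoint value is at least $-\log s-C$, because $k(v)+\log|v|$ is bounded on $0<|v|\le2$.

The cells of a unit interval at distance $r$ from $u$ thus contribute an excess of at most $C/(1+r^2)$. The total excess is bounded, and (3.7) gives the first inequality. ∎

**Lemma 3** *Suppose that $\Lambda$ contains two distinct points $s_1,s_2\in[\lambda/e,e\lambda]$. Let $\tilde B(z)$ be the product of $(\sqrt s-z)/(\sqrt s+z)$ over a subset of $\Lambda\setminus\{s_1,s_2\}$. Then, for $U=U(\Lambda)$,*

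$$K(\lambda)-K_U(\lambda)\le C\,\tilde B(\sqrt\lambda)^2\,\lambda^2|K''(\lambda)|.$$

*Proof.* We may assume $\lambda\notin\Lambda$. Define

$$q_0(a)=-\frac a\lambda\cdot\frac{(s_1-\lambda)(s_2-\lambda)}{(a+s_1)(a+s_2)},\qquad 
q_1(-z^2)=\frac{\tilde B(z)+1/\tilde B(z)}{\tilde B(\sqrt\lambda)+1/\tilde B(\sqrt\lambda)}.$$

The second expression is even in $z$, so it defines a rational function $q_1$. The product $q=q_0q_1$ is finite at infinity and has only simple poles, all in $-\Lambda$. Thus $q\in Q(\Lambda)$, and $q(-\lambda)=1$.

Since $|\tilde B|=1$ on the imaginary axis, $|q_1(a)|\le2|\tilde B(\sqrt\lambda)|$ for $a>0$. Also $|q_0(a)|\le Ca\lambda/(a+\lambda)^2\le C$, whence $q_0(a)^2\le Ca\lambda/(a+\lambda)^2$. Insert $q$ in (3.5), multiply by $\lambda$, and use the equality in (3.2). ∎

**4.** We prove the upper bounds. Let $L\ge1$ be the largest integer with $L^2/(2\pi^2)+11L\le d$. Then $L\ge\pi\sqrt{2d}-C$ and $L\ge c\sqrt d$.

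If there is no such $L$, then $d\le11$ and Theorem 1(i) is trivial. For Theorem 2(i) in this case, take one vector $b(\lambda)$ with $\tau(\lambda)\in I$; if there is none, there is no loss on $I$. The loss vanishes at $\tau(\lambda)$, and it is at most $2\rho$ on $I$ because $R$ and $R_V$ are $1$-Lipschitz by (2.1).

Let $\Lambda_0$ consist of $\lambda_1,\dots,\lambda_n$, the points $e^{\pm L}$, and two further points in each interval $(e^m,e^{m+1})$, $-L\le m<L$. By (3.6), $|\Lambda_0|+L\le d$. Only priors of the form $w=\tau(\lambda)$ need be considered.

*Proof of Theorem 1(i).* Take $U=U(\Lambda_0)$. Suppose first that $e^{-L}\le\lambda\le e^L$. Since $\alpha/K=w/\ell_w$ and $\beta/K=(1-w)/\ell_w$ at $\lambda$, (3.2) gives

$$\min(w,1-w)\frac{\lambda^2|K''|}K\le\frac{2w(1-w)\min(1,\lambda)}{w+(1-w)\lambda}\le2\min(\lambda,1/\lambda).$$

By (3.3), Lemma 3 with $\tilde B=B$, and Lemma 2, the loss at $w$ is at most $Ce^{-L}$.

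If $\lambda<e^{-L}$, then, as $K$ is increasing and at least $1$,

$$R_U(w)\le\frac{\ell_w(e^{-L})}{K(e^{-L})}\le\frac{\ell_w(\lambda)+e^{-L}}{K(\lambda)}\le R(w)+e^{-L}.$$

If $\lambda>e^L$, the same argument applies to $\ell_w(\lambda)/\lambda$ and $K(\lambda)/\lambda$, using the point $e^L$. ∎

*Proof of Theorem 2(i).* Let $J$ be the intersection of $I$ with the range of $\tau$. That range is an open interval, so we may assume that $J$ has positive length. Divide $J$ into $L$ equal parts, and for each part add to $\Lambda_0$ one new point whose image under $\tau$ lies in that part. Call the resulting set $\Lambda$, and take $U=U(\Lambda)$. Given $w=\tau(\lambda)\in J$, choose a new point $\lambda^*$ with $|\tau(\lambda^*)-w|\le\rho/L$.

Put $u=\log\lambda$ and $u^*=\log\lambda^*$. Since $d\alpha/d\lambda=\lambda|K''|$ and $d\beta/d\lambda=-|K''|$,

$$g(u):=\frac d{du}\tau(e^u)=\frac{\lambda|K''|K}{(\alpha+\beta)^2}.$$

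The logarithmic derivatives of $\lambda$, $|K''|$, $K$ and $\alpha+\beta$ with respect to $u$ are at most $1$, $3$, $1$ and $2$ in absolute value; the last bound follows from (3.2). Hence $|d\log g/du|\le9$, and

$$\frac\rho L\ge\Big|\int_u^{u^*}g\Big|\ge e^{-9}g(u)\min(1,|u-u^*|)\ge e^{-9}g(u)\tanh^2\frac{u-u^*}4.\tag{4.1}$$

Moreover $K=(\alpha+\beta)\ell_w$ at $\lambda$, and $\ell_w(\lambda)\ge\eta(1+\lambda)$. Therefore

$$\frac{\lambda^2|K''|}K=\frac{\lambda g(u)}{\ell_w(\lambda)^2}\le\eta^{-2}g(u)\min(\lambda,1/\lambda).\tag{4.2}$$

If $|u|\le L$, apply Lemma 3 with $\tilde B(z)=B(z)(\sqrt{\lambda^*}-z)/(\sqrt{\lambda^*}+z)$. The square of the new factor at $\sqrt\lambda$ is the $\tanh^2$ in (4.1). By (3.3), (4.1), (4.2) and Lemma 2, the loss at $w$ is at most $C\eta^{-2}\rho e^{-L}/L$.

If $u<-L$, put $s=\min(\lambda^*,e^{-L})$; if $u>L$, put $s=\max(\lambda^*,e^L)$. Then $s\in\Lambda$, and $s$ lies between $\lambda$ and $\lambda^*$. So $v=\tau(s)$ belongs to $I$ and $|v-w|\le\rho/L$. From $R_U(w)\le\ell_w(s)/K(s)$ and $\ell_v(s)/K(s)\le\ell_v(\lambda)/K(\lambda)$ we get

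$$\frac{R_U(w)}{R(w)}\le\frac{\ell_w(s)\,\ell_v(\lambda)}{\ell_v(s)\,\ell_w(\lambda)}
=1+\frac{(s-\lambda)(v-w)}{\ell_v(s)\,\ell_w(\lambda)}
\le1+\frac{\rho}{\eta^2L}\cdot\frac{|s-\lambda|}{(1+s)(1+\lambda)}.$$

The last fraction is at most $e^{-L}$, because $s$ and $\lambda$ are both at most $e^{-L}$ or both at least $e^L$. Thus $D(U,I)\le C\eta^{-2}\rho e^{-L}/L$, as required. ∎

**5.** We turn to the lower bounds. Now take $L=\lceil\pi\sqrt{2(d+2)}\,\rceil$, so that $n\ge d+2$ and $L\le\pi\sqrt{2d}+C$. Put

$$\Lambda=\{\lambda_1,\dots,\lambda_n\},\qquad U=U(\Lambda),\qquad w_i=\tau_U(y_i)\quad(i=1,\dots,n-1).$$

Since $\tau_U$ is strictly increasing and agrees with $\tau$ on $\Lambda$,

$$\tau(\lambda_i)<w_i<\tau(\lambda_{i+1}).\tag{5.1}$$

The next lemma reduces the study of arbitrary features to that of $U$.

**Lemma 4** *If $\dim V\le n-2$, then $R_V(w_i)\ge R_U(w_i)$ for at least one $i$.*

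*Proof.* Suppose not. By (2.1), for each $i$ there is $x_i>0$ with $\ell_{w_i}(x_i)/K_V(x_i)<R_U(w_i)$. This implies $K_V(x_i)>K_U(x_i)$. It also implies, for $j=i,i+1$,

$$\frac{\ell_{w_i}(x_i)}{K(x_i)}<R_U(w_i)\le\frac{\ell_{w_i}(\lambda_j)}{K(\lambda_j)}.$$

By (5.1), $\ell_{w_i}/K$ decreases on $(0,\lambda_i]$ and increases on $[\lambda_{i+1},\infty)$. Hence $\lambda_i<x_i<\lambda_{i+1}$.

The rational function $h_U-h_V$ has no positive pole. It is nonnegative at each $\lambda_j$ and negative at each $x_i$. So it is not identically zero, and it has at least $2n-2$ zeros in $[\lambda_1,\lambda_n]$, counted with multiplicity. But it is a sum of at most $2n-2$ terms of the form $\text{const}/(a+\lambda)$, so its numerator has degree at most $2n-3$. This is a contradiction. ∎

It remains to find moments for which $R_U(w_i)-R(w_i)$ is large for every $i$. Let $y$ be one of $y_1,\dots,y_{n-1}$, and let $q\in Q(\Lambda)$ with $q(-y)=1$. We claim that

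$$\int_0^\infty\frac{q(a)^2}{a+y}\,\frac{da}{\pi\sqrt a}\ge\frac{B(\sqrt y)^2}{\sqrt y},\qquad 
\int_0^\infty\frac{q(a)^2}{a+y}\,\frac{da}{1+a}\ge\frac{B(\sqrt y)^2}{1+y}.\tag{5.2}$$

The function $H(z)=q(-z^2)B(z)$ is bounded and analytic in $\operatorname{Re}z\ge0$, since the zeros of $B$ cancel the poles there. It satisfies $H(\sqrt y)=B(\sqrt y)$ and $|H(\mathrm i\sqrt a)|=|q(a)|$. For any real rational function $G$ bounded in this half plane, Poisson's formula gives

$$|G(\sqrt y)|\le\frac{\sqrt y}\pi\int_0^\infty\frac{|G(\mathrm i\sqrt a)|}{a+y}\,\frac{da}{\sqrt a}.$$

Taking $G=H^2$ proves the first inequality of (5.2). Taking $G=H^2z/(1+z)^2$ proves the second, because $(1+\sqrt y)^2\le\pi(1+y)$.

To pass to finite dimension, suppose that $d\nu_N/(1+a)$ converges weakly on $(0,\infty)$ to $d\nu_\infty/(1+a)$, where $\nu_\infty$ is a positive multiple of one of the two measures in (5.2). The quadratic forms $\int q^2(a+y)^{-1}d\nu_N$ on the finite-dimensional space $Q(\Lambda)$ then converge to a positive definite form. Hence, for large $N$,

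$$\int\frac{q^2\,d\nu_N}{a+y_i}\ge\frac12\int\frac{q^2\,d\nu_\infty}{a+y_i}\qquad\text{for all }q\in Q(\Lambda)\text{ and all }i.\tag{5.3}$$

*Proof of Theorem 1(ii).* In the example, $\Sigma_1=\mathrm{Id}+T$ and $\Sigma_2=\mathrm{Id}-T$, where $T$ has entries $\frac12$ next to the diagonal and zeros elsewhere. The eigenvalues $\cos(k\pi/(p+1))$ of $T$ lie in $(-1,1)$, so both matrices are positive definite.

Counting closed walks on a path shows that the moments of the spectral measure of $T$ at the middle coordinate converge to those of $\cos\theta$, with $\theta$ uniform on $(0,\pi)$. So this measure converges weakly to the law of $\cos\theta$. An eigenvalue $t$ of spectral weight $m$ gives $\nu$ an atom at $a=(1-t)/(1+t)$ of mass $4m/(1+t)=2m(1+a)$. Thus $d\nu/(1+a)$ converges to twice the law of $\tan^2(\theta/2)$. That is,

$$d\nu_\infty=\frac{2\,da}{\pi\sqrt a},\qquad h(\lambda)\to\frac2{\sqrt\lambda}\qquad(p\to\infty).$$

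Take $p$ so large that (5.3) holds and $h(y_i)\le3/\sqrt{y_i}$ for all $i$. At $y=y_i$, (3.1), (3.5) and (5.2) give

$$K\le3(1+y),\qquad R_U(w_i)=\frac1{\alpha_U+\beta_U}\ge\frac{\sqrt y}{4(1+y)},\qquad K-K_U\ge\sqrt y\,B(\sqrt y)^2.$$

By (3.4) and Lemma 2,

$$R_U(w_i)-R(w_i)\ge\frac{y\,B(\sqrt y)^2}{12(1+y)^2}\ge ce^{-L}\qquad\text{for every }i.$$

Lemma 4 now shows that $D(V,(0,1))\ge ce^{-\pi\sqrt{2d}}$ whenever $\dim V\le d$. ∎

*Proof of Theorem 2(ii).* Exchanging the populations if necessary, assume that the midpoint $\bar w$ of $I$ is at least $\frac12$. Put

$$M=\frac{2\bar w-1}{1-\bar w}\le\frac1\eta,\qquad\gamma=\frac\rho{2(L+1)}.$$

In dimension $N+1$, let $\Sigma_1=\mathrm{Id}$ and $\Sigma_2=\mathrm{diag}(a_0,\dots,a_N)$, with

$$a_0=\frac1N,\quad\delta_0^2=M,\qquad a_k=\frac k{N+1-k},\quad\delta_k^2=\frac{\gamma(1+a_k)}N\quad(1\le k\le N).$$

The part $\nu_N$ of $\nu$ coming from $k\ge1$ converges, in the sense required for (5.3), to $\gamma\,da/(1+a)$.

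For fixed $\lambda\in[e^{-L},e^L]$, the coefficients $\alpha$ and $\beta$ tend to $1+M+\alpha_0$ and $1+\beta_0$ as $N\to\infty$, where

$$0\le\alpha_0\le\gamma\frac{\lambda\log\lambda}{\lambda-1}\le\frac\rho2,\qquad0\le\beta_0\le\gamma\frac{\log\lambda}{\lambda-1}\le\frac\rho2,$$

the quotients being read as $1$ at $\lambda=1$. Since $1+M=\bar w/(1-\bar w)$,

$$\lim_{N\to\infty}|\tau(\lambda)-\bar w|=\frac{|(1-\bar w)\alpha_0-\bar w\beta_0|}{2+M+\alpha_0+\beta_0}\le\frac\rho4.$$

So for large $N$ both $\tau(\lambda_1)$ and $\tau(\lambda_n)$ lie in $I$, and by (5.1) so do all the $w_i$.

For large $N$ and $y=y_i$ we also have $K=\alpha+\beta y\le C\eta^{-1}(1+y)$, and therefore

$$R_U(w_i)=\frac{\ell_{w_i}(y)}{K_U(y)}\ge\frac{\eta(1+y)}{K(y)}\ge c\eta^2.$$

Dropping the atom $a_0$ in (3.5) and using (5.2) and (5.3), we find

$$K(y)-K_U(y)\ge\frac{\gamma\,y\,B(\sqrt y)^2}{2(1+y)}.$$

By (3.4) and Lemma 2, $R_U(w_i)-R(w_i)\ge c\eta^3\gamma e^{-L}$ for every $i$. Lemma 4 then gives

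$$D(V,I)\ge c\,\eta^3\frac\rho{\sqrt d}\,e^{-\pi\sqrt{2d}}$$

for every $V$ of dimension at most $d$. ∎
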